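\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hT}{\widehat T}
\newcommand{\cen}[1]{\langle #1\rangle}

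\begin{document}

\title{Two-Sample Limit Laws for Gaussian-Smoothed and Classical Wasserstein Costs with Regularly Varying Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The available limit theorems for empirical \(p\)-Wasserstein costs in several dimensions assume moments of order at least \(2p\). We find the limit law for regularly varying distributions on \(\R^d\) with tail index \(\alpha\in(p,2p)\). For two independent samples of comparable sizes, the Gaussian-smoothed cost, centered at its mean and rescaled, converges to a compensated transport cost between two Poisson processes. This holds for every \(d\), every \(p\ge1\) and every bandwidth \(\sigma\ge0\), at the null and at alternatives, with no further regularity. The limit is not a stable law as soon as the two tails contain directions at an acute angle. If \(\alpha(d-\min\{p,2\})<pd\), the mean can be replaced by the population cost, with a shift of the limit, and this condition is sharp. For linear images of independent variables, a fixed \(\sigma>0\) removes the condition. For such laws it also gives a normal limit at every alternative, \(p=1\) included, under moments of any order above \(2p\), whatever the dimension. A single subsampling interval, which does not use \(\alpha\), has asymptotically exact coverage in all these population-centered regimes, provided the variance in the normal regime is positive.
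\end{abstract}

\noindent\textbf{Keywords:} Gaussian-smoothed Wasserstein distance; regular variation; Poisson matching; generalized central limit theorem; subsampling.

\noindent\textbf{MSC 2020:} 49Q22; 60F05; 60G70; 62G15

\section{Introduction}
Confidence intervals for a Wasserstein distance rest on the limit law of the empirical transport cost. For a sample mean, the corresponding theory has two halves: a normal limit when the variance is finite, and a stable limit for regularly varying tails of index between one and two. For transport costs in several dimensions, as far as we know, only the first half has been developed.

There is also a second obstacle, which a sample mean does not have. The empirical cost is biased, and in high dimension the bias can exceed the fluctuations. Convolving both measures with a Gaussian kernel reduces the bias to parametric size when the tails are light. When they are heavy, the sample is sparse at the scale of the kernel over a large region, and it is less clear what smoothing achieves.

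Let \(\gamma_\sigma=N(0,\sigma^2I_d)\) and \(\mu^\sigma=\mu*\gamma_\sigma\). For \(p\ge1\), put
\[
T_p^{(\sigma)}(\mu,\nu)=W_p(\mu^\sigma,\nu^\sigma)^p .
\]
We allow \(\sigma=0\), which gives the classical cost. Let \(\mu_m\) and \(\nu_n\) be the empirical measures of independent samples \(X_1,\ldots,X_m\) from \(\mu\) and \(Y_1,\ldots,Y_n\) from \(\nu\). We abbreviate
\[
T=T_p^{(\sigma)}(\mu,\nu),\qquad \hT=T_p^{(\sigma)}(\mu_m,\nu_n),\qquad N=\frac{mn}{m+n}.
\]

For the classical cost, rates under polynomial moments are given in \citep{FournierGuillin2015} when \(\mu=\nu\) and in \citep{StaudtHundrieser2023} in general. Normal limits for \(\hT-\E\hT\) in any dimension were obtained in \citep{delBarrioLoubes2019,delBarrioGonzalezSanzLoubes2024}, under moments of order at least \(2p\), by an Efron--Stein linearization. The survey \citep{Survey2025} describes the current state of this theory. Heavier tails have been treated on the line, where the cost has a closed form \citep{delBarrioGineMatran1999,delBarrioGineUtzet2005}. In particular, \citep{delBarrioGineMatran1999} covers \(W_1(\mu_m,\mu)\) in stable domains of attraction. In several dimensions, the tails of optimal plans between regularly varying population laws are studied in \citep{deValkSegers2018,Reber2026}.

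The smoothed distance was introduced in \citep{GoldfeldGreenewald2020,NietertGoldfeldKato2021}. Its limit laws are derived in \citep{SadhuGoldfeldKato2021} for \(p=1\), under a moment condition that grows with \(d\), and in \citep{GoldfeldKatoNietertRioux2024} for \(p>1\), under sub-Gaussian conditions. One-sample rates under finite moments appear in \citep{CossoMartiniPerelli2025}.

Our starting point is the paper of Yang and Zhang \citep{YangZhang2026}. It gives a two-sample central limit theorem and Wald intervals for \(p>1\), \(\mu\ne\nu\) and moments of order \(q>d+2p\), and it leaves inference for heavier tails open. We go beyond it in three ways. We reach tail indices arbitrarily close to \(p\), the order needed for the cost to be finite in general. In that range the cost is not approximated by an average of dual potentials, so we use a different method, which covers the null, \(p=1\) and vanishing bandwidths at the same time. Finally, we identify a standard class of models in which the moment requirement does not depend on \(d\). We use no result of \citep{YangZhang2026}; Remark~\ref{rem:unequal} explains why.

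The first main result is a generalized central limit theorem. Suppose that \(\mu\) and \(\nu\) are regularly varying with index \(\alpha\in(p,2p)\), and that \(m/(m+n)\to\lambda\in(0,1)\). After division by the size \(a_N\) of the largest observations, the samples converge to two Poisson processes. Let \(\cM_r\) be the cost of transporting the points of norm greater than \(r\) of one process to those of the other, when the origin can supply or absorb any mass. Theorem~\ref{thm:main} states that
\[
\frac{N}{a_N^p}\,(\hT-\E\hT)\ \Rightarrow\ \cZ=\lim_{r\downarrow0}\,(\cM_r-\E\cM_r).
\]
No density, connectedness or uniqueness of potentials is required. The variable \(\cZ\) has the tails of a stable law of index \(\alpha/p\). It is nevertheless not stable whenever some tail direction of \(\mu\) makes an acute angle with some tail direction of \(\nu\) (Proposition~\ref{prop:law}).

The second main result concerns centering at \(T\) in the same setting. Theorem~\ref{thm:population} gives a shifted limit for \(\hT-T\) when \(\alpha(d-\min\{p,2\})<pd\). For \(p=2\) this covers all \(\alpha\in(2,4)\) if \(d\le4\), and \(2<\alpha<2d/(d-2)\) otherwise. For general laws no fixed bandwidth improves this range. The situation is different for \emph{factor laws}, by which we mean linear images of finitely many independent real variables. For these, any fixed \(\sigma>0\) gives the limit for all \(\alpha\in(p,2p)\) in every dimension, although it can fail for \(\sigma=0\).

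The third main result is about inference. For factor laws \(\mu\ne\nu\) and fixed \(\sigma>0\), we prove a normal limit under moments of any order \(q>2p\) (Theorem~\ref{thm:normal}). This includes \(p=1\), because analyticity of the smoothed densities makes the potential unique. Theorem~\ref{thm:ci} then gives one confidence interval that is asymptotically exact under the assumptions of either Theorem~\ref{thm:population} or Theorem~\ref{thm:normal}, with positive variance in the latter case.

The main tool is a deterministic inequality, Lemma~\ref{lem:collapse}. When most of the mass lies in a small ball, collapsing that ball to a point may change the cost a great deal. The change, however, is almost insensitive to any single observation.

Section~\ref{sec:bac} proves this inequality and a shell estimate. Section~\ref{sec:main} contains the limit theorems for heavy tails. Section~\ref{sec:inf} treats the normal regime and confidence intervals, and Section~\ref{sec:ext} gives extensions and limitations.

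\section{Background}\label{sec:bac}
\subsection{Notation and dual preliminaries}
We write \(B_r\) for the closed centered ball of radius \(r\), \(\xi f=\int f\,d\xi\), and \(\|\xi\|\) for the total variation norm. Put \(\bar p=\min\{p,2\}\), and \(\cen W=W-\E W\) for an integrable random variable \(W\). The letter \(G\) denotes a standard normal vector independent of everything else. Constants \(c,C\) do not depend on the sample sizes.

A \emph{pair} \((\xi,\eta)\) consists of two finite positive measures on \(\R^d\) with equal mass and finite \(p\)th moments. Its cost \(F(\xi,\eta)\) is the minimum of \(\int|x-y|^p\,d\pi\) over couplings \(\pi\), and is a convex function of the pair. Two functions \(\phi,\psi:\R^d\to[-\infty,\infty)\) are \emph{feasible} if \(\phi(x)+\psi(y)\le|x-y|^p\) for all \(x,y\). By \citep[Theorem~5.10]{Villani2009}, there are integrable feasible functions, called potentials, with \(F(\xi,\eta)=\xi\phi+\eta\psi\). For these the constraint is an equality almost everywhere under every optimal plan. If both measures live on \(B_M\), the potentials can be taken \(p(2M)^{p-1}\)-Lipschitz on \(B_M\).

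We call a pair \emph{\(r\)-anchored} if
\[
\xi(B_r^c)+\eta(B_r^c)<\|\xi\| .
\]
Every coupling of such a pair charges \(B_r\times B_r\).

For \(0\le r<M\le\infty\), let \(\Theta_{r,M}(x)=x\ind\{r<|x|\le M\}\), and let \(F^{r,M}(\xi,\eta)\) be the cost between the images of \(\xi\) and \(\eta\) under \(\Theta_{r,M}\). Equivalently, it is the transport cost between \(\xi\) and \(\eta\) for the cost function \(|\Theta_{r,M}x-\Theta_{r,M}y|^p\). Thus \(F^{0,\infty}=F\), and a comparison of cost functions gives
\begin{equation}\label{eq:trunc}
|F^{r,\infty}(\xi,\eta)-F^{r,M}(\xi,\eta)|\le2^p\int_{|x|>M}|x|^p\,d(\xi+\eta).
\end{equation}

For finite measures of possibly different masses we use transport with a reservoir at the origin, as in \citep{FigalliGigli2010,GuillenMouSwiech2019}. Set \(F_0(\xi,\eta)=F(\xi+\|\eta\|\delta_0,\eta+\|\xi\|\delta_0)\). Adding more mass at the origin on both sides does not change this value. Since unmatched mass is sent to the origin,
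\begin{equation}\label{eq:gain}
F_0(\xi,\eta)=\int|x|^p\,d(\xi+\eta)-\max_\pi\int g\,d\pi,\qquad g(x,y)=|x|^p+|y|^p-|x-y|^p,
\end{equation}
where \(\pi\) ranges over positive measures with marginals at most \(\xi\) and \(\eta\). For an \(r\)-anchored pair,
\begin{equation}\label{eq:reservoir}
F^{r,M}(\xi,\eta)=F_0\bigl(\xi|_{B_M\setminus B_r},\eta|_{B_M\setminus B_r}\bigr).
\end{equation}

\subsection{A collapsing estimate}
The proof of the next lemma uses the lattice structure of feasible potentials, which goes back to \citep{ShapleyShubik1971}.

\begin{lemma}\label{lem:collapse}
Let \(0<r<M<\infty\), \(L=p(2M)^{p-1}\) and \(D=F^{0,M}-F^{r,M}\). For any two \(r\)-anchored pairs,
\[
|D(\xi,\eta)-D(\xi',\eta')|\le4Lr\bigl(\|\xi-\xi'\|+\|\eta-\eta'\|\bigr).
\]
\end{lemma}

\begin{proof}
After applying \(\Theta_{0,M}\), we may assume that all measures live on \(B_M\). Write \(\Theta=\Theta_{r,M}\) and \(\delta=4Lr\). Take \(L\)-Lipschitz potentials \((\phi,\psi)\) for \((\xi,\eta)\), and \((\phi',\psi')\) for the image of \((\xi',\eta')\) under \(\Theta\), with \(\phi(0)=\phi'(0)=0\). By anchoring, \(\phi(x_0)+\psi(y_0)\ge0\) for some \(x_0,y_0\in B_r\). Hence \(-2Lr\le\psi(0)\le0\), and the same holds for \(\psi'(0)\). It follows that \(|\phi-\phi'|\le\delta\) and \(|\psi-\psi'|\le\delta\) on \(B_r\).

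Let \(f\) and \(h\) be the functions \(\phi-\phi'\) and \(\psi-\psi'\) clipped to \([-\delta,\delta]\). Then
\[
\phi'+f=\operatorname{med}(\phi'-\delta,\phi,\phi'+\delta),\qquad
\psi'+h=\operatorname{med}(\psi'+\delta,\psi,\psi'-\delta).
\]
If \(s_k+t_k\le c\) for \(k=1,2,3\), then \(\operatorname{med}(s_k)\le\operatorname{med}(c-t_k)=c-\operatorname{med}(t_k)\). So \((\phi'+f,\psi'+h)\) is feasible, and by symmetry so is \((\phi-f,\psi-h)\). Use the former to bound \(F^{0,M}(\xi',\eta')\) from below, and the latter to bound \(F^{r,M}(\xi,\eta)\) from below. This gives
\[
\begin{aligned}
D(\xi,\eta)-D(\xi',\eta')\le{}&\xi\bigl[\phi-(\phi-f)\circ\Theta\bigr]-\xi'\bigl[\phi'+f-\phi'\circ\Theta\bigr]\\
&+\eta\bigl[\psi-(\psi-h)\circ\Theta\bigr]-\eta'\bigl[\psi'+h-\psi'\circ\Theta\bigr].
\end{aligned}
\]
The two brackets on the first line are the same function: both equal \(f\) outside \(B_r\), and both equal \(\phi-\phi'(0)\) on \(B_r\), where no clipping occurs. Likewise, both brackets on the second line equal \(h\) outside \(B_r\) and \(\psi-\psi'(0)\) on \(B_r\). These functions are bounded in absolute value by \(\delta\). Exchanging the two pairs completes the proof.
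\end{proof}

The following replacement bound will be used in the Efron--Stein inequality. It is a truncated form of the variance argument of \citep{delBarrioLoubes2019}.

\begin{lemma}\label{lem:replace}
Let \(K_i,K_i^*\), \(i\le m+n\), be probability measures, and let \(u_i\in(0,1]\). Suppose that \(\xi=\sum_{i\le m}u_iK_i\) and \(\eta=\sum_{i>m}u_iK_i\) form a pair, and define \(\xi^*,\eta^*\) in the same way from the \(K_i^*\). For \(0\le r<M<\infty\), let \(W=F^{r,M}(\xi,\eta)\), and let \(W_i\) be its value when \(K_i\) alone is replaced by \(K_i^*\). Then \(|W_i-W|\le u_i(2M)^p\), and for every \(\delta\in(0,\infty]\),
\[
\sum_i\min\{(W_i-W)_+,u_i\delta\}^2\le C_p\int_{B_M}\min\{|x|^{2p},\delta|x|^p\}\,d(\xi+\eta+\xi^*+\eta^*).
\]
\end{lemma}

\begin{proof}
Replace every measure by its image under \(\Theta_{r,M}\). By symmetry it suffices to treat \(i\le m\). Disintegrate an optimal plan as \(\sum_{i\le m}u_i\pi_i\), where \(\pi_i\) has first marginal \(K_i\). The second marginals \(Q_i\) satisfy \(\sum_{i\le m}u_iQ_i=\eta\). Replacing \(\pi_i\) by \(K_i^*\otimes Q_i\) gives \(W_i-W\le u_i(2M)^p\), hence the first claim, and also
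\[
(W_i-W)_+\le2^pu_i\bigl(K_i^*|x|^p+Q_i|y|^p\bigr).
\]
Let \(\Phi(t)=t^2\) for \(t\le\delta\) and \(\Phi(t)=2\delta t-\delta^2\) for \(t>\delta\). This function is convex, and \(\min\{t,\delta\}^2\le\Phi(t)\le2\min\{t^2,\delta t\}\). By Jensen's inequality, the \(i\)th summand is at most \(C_pu_i^2(K_i^*+Q_i)\Phi(|\cdot|^p)\). Now sum over \(i\) and use \(u_i^2\le u_i\).
\end{proof}

\subsection{A shell estimate}
Potentials need not have polynomial growth (Remark~\ref{rem:unequal}). We therefore cut the optimal plan into shells, as Staudt and Hundrieser do \citep{StaudtHundrieser2023}, and use different potentials on each shell.

Fix a power of two \(\rho\ge1\), and put \(R_j=2^j\rho\). Let \(E_0=B_{R_0}\times B_{R_0}\), and \(E_j=(B_{R_j}\times B_{R_j})\setminus(B_{R_{j-1}}\times B_{R_{j-1}})\) for \(j\ge1\). Given a reference pair \((\bar\xi,\bar\eta)\) with optimal plan \(\bar\pi\), define weights by disintegration:
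\[
w_j(x)=\bar\pi(E_j\mid x),\qquad w_j'(y)=\bar\pi(E_j\mid y).
\]
They vanish outside \(B_{R_j}\), and each family sums to one. Also
\begin{equation}\label{eq:shellmass}
\bar\xi w_j=\bar\eta w_j'\le(\bar\xi+\bar\eta)(B_{R_{j-1}}^c),\qquad j\ge1.
\end{equation}
For \(R\ge\rho\), let \(\cF_R\) be the class of functions on \(B_R\) of the form \(f(x)=\inf_{y\in B_R}\{|x-y|^p-h(y)\}\) such that
\begin{equation}\label{eq:envelope}
|f(x)|\le2^{p+1}p\,R^{p-1}(|x|+\rho).
\end{equation}
They are \(p(2R)^{p-1}\)-Lipschitz.

\begin{lemma}\label{lem:shell}
Every \(\rho\)-anchored pair \((\xi,\eta)\) has potentials \((\phi,\psi)\) for which there are \(\phi_j,\psi_j\in\cF_{R_j}\) with
\[
F(\xi,\eta)-F(\bar\xi,\bar\eta)=\sum_{j\ge0}\bigl\{(\xi-\bar\xi)(w_j\phi_j)+(\eta-\bar\eta)(w_j'\psi_j)-\Delta_j\bigr\},
\]
where
\[
\Delta_j=\xi\{w_j(\phi_j-\phi)\}+\eta\{w_j'(\psi_j-\psi)\}+\int_{E_j}\{|x-y|^p-\phi_j(x)-\psi_j(y)\}\,d\bar\pi
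\]
and all three integrands are nonnegative.
\end{lemma}

\begin{proof}
By anchoring, we can choose \(x_0,y_0\in B_\rho\) and normalize the potentials so that \(\phi(x_0)=0\) and \(\psi(y_0)=|x_0-y_0|^p\). On \(B_{R_j}\), put
\[
\phi_j(x)=\inf_{y\in B_{R_j}}\{|x-y|^p-\psi(y)\},\qquad
\psi_j(y)=\inf_{x\in B_{R_j}}\{|x-y|^p-\phi_j(x)\}.
\]
These functions are feasible on \(B_{R_j}\), they dominate \(\phi\) and \(\psi\), and they agree with them at \(x_0\) and \(y_0\). The Lipschitz bound then gives \eqref{eq:envelope}. The \(j\)th summand equals \(\xi(w_j\phi)+\eta(w_j'\psi)-\int_{E_j}|x-y|^p\,d\bar\pi\), and these terms sum to the left-hand side.
\end{proof}

A \emph{factor law} is the law of \(\sum_{i\le k}U_iA_i\), where \(U_1,\ldots,U_k\) are independent real variables and \(A_1,\ldots,A_k\) are nonzero vectors of \(\R^d\). The number \(k\) is arbitrary. Product measures and the laws used in independent component analysis are examples.

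\begin{lemma}\label{lem:maximal}
Let \(\zeta=m^{-1}\sum_{i\le m'}\delta_{X_i'}*\gamma_\sigma\), where \(m'\le m\) and the \(X_i'\) are i.i.d., and let \(\bar\zeta=\E\zeta\). Let \(R=R_j\), let \(0\le w\le\ind_{B_R}\) be deterministic with \(\bar\zeta w\le t\), and put
\[
\mathcal E=\E\sup_{f\in\cF_R}|(\zeta-\bar\zeta)(wf)|.
\]
\begin{enumerate}[label=(\alph*)]
\item If \(\max\{1/2,1-\bar p/d\}<\theta<1\), then \(\mathcal E\le C_{p,d,\theta}R^pm^{\theta-1}t^\theta\) for every \(\sigma\ge0\).
\item If \(\sigma>0\), then \(\mathcal E\le C_{p,d,\sigma}R^{p+d/2}(t/m)^{1/2}\).
\item Suppose that \(\sigma>0\) and \(\bar\zeta\le2\mu^\sigma\) for a factor law \(\mu\). Suppose also that \(\mu(B_s^c)\le CV(s)\) for \(s\ge1\), where \(V\) is positive, nonincreasing and regularly varying with index \(-\alpha<-1\). Then
\[
\mathcal E\le C_{p,\sigma,\mu,V}\,R^pm^{-1/2}\{t+V(R)\}^{1/2}.
\]
\end{enumerate}
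\end{lemma}

\begin{proof}
(a) The class of functions \(R^{-p}f(R\,\cdot)\) on \(B_1\) is uniformly bounded, and its \(\eps\)-entropy in the uniform norm is at most \(C\eps^{-d/\bar p}\); see \citep{ManoleNilesWeed2024,HundrieserStaudtMunk2024}. We recall the reason. By Bronshtein's theorem \citep{Bronshtein1976}, uniformly bounded, Lipschitz and semiconcave functions on \(B_1\) have entropy at most \(C\eps^{-d/2}\). This settles \(p\ge2\). For \(p<2\), replace \(|z|^p\) in the infimum by \((|z|^2+s^2)^{p/2}\), with \(s^p=\eps\). This changes the function by at most \(\eps\) and makes it \(ps^{p-2}\)-semiconcave, so the entropy is at most \(C(s^{p-2}/\eps)^{d/2}=C\eps^{-d/p}\).

Let \(Z_i=X_i'+\sigma G_i\), with independent copies \(G_i\) of \(G\), and let \(\mathsf n=\sum_iw(Z_i)\). Jensen's inequality and symmetrization with random signs \(\epsilon_i\) give
\[
\mathcal E\le\frac2m\,\E\sup_{f\in\cF_R}\Bigl|\sum_i\epsilon_iw(Z_i)f(Z_i)\Bigr|.
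\]
Condition on the \(Z_i\). If \(\mathsf n\ge1\), then, since \(\sum_iw(Z_i)^2\le\mathsf n\), Dudley's chaining bound stopped at \(\eps=\mathsf n^{\theta-1}\) bounds the expected supremum by
\[
CR^p\Bigl\{\eps\mathsf n+\mathsf n^{1/2}\int_\eps^2s^{-d/(2\bar p)}\,ds\Bigr\}\le CR^p\mathsf n^\theta .
\]
For \(\mathsf n<1\) the last bound is trivial. Finally, \(\E\mathsf n^\theta\le(mt)^\theta\).

(b) For dyadic \(\ell\in[1,R]\), let \(\cQ_\ell\) be the partition into dyadic cubes of side \(\ell\). Extend \(f\) to \(\R^d\) with the same supremum and Lipschitz constant, and let \(f_\ell\) take on each cube the value of \(f\) at its center. The decomposition \(f=f_R+\sum_{\ell<R}(f_\ell-f_{2\ell})+(f-f_1)\) gives
\[
|(\zeta-\bar\zeta)(wf)|\le CR^{p-1}\Bigl\{\sum_\ell\ell\sum_{Q\in\cQ_\ell}|(\zeta-\bar\zeta)(w\ind_Q)|+\int w\,d|\zeta-\bar\zeta|\Bigr\}.
\]
The variance of \(\zeta(w\ind_Q)\) is at most \(\bar\zeta(w\ind_Q)/m\). The variance of the density of \(\zeta\) at a point is at most \(C_\sigma/m\) times the density of \(\bar\zeta\) there. Applying the Cauchy--Schwarz inequality to the last integral on each unit cube, we obtain
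\begin{equation}\label{eq:dyadic}
\mathcal E\le CR^{p-1}m^{-1/2}\sum_\ell\ell S_\ell,\qquad S_\ell=\sum_{Q\in\cQ_\ell}\bar\zeta(w\ind_Q)^{1/2}.
\end{equation}
Since \(S_\ell\le C(R/\ell)^{d/2}t^{1/2}\), part (b) follows.

(c) The measure \(\mu^\sigma\) is again a factor law; write it as the law of \(\sum_{i\le k}U_iA_i\). By independence, \(\PP(|U_i|>s)\le2\mu^\sigma(|x|>s|A_i|-C)\le CV(s)\) for \(s\ge1\). Choose \(b\in(1/(1+\alpha),1/2)\) so close to the left endpoint that \(e=b/\{2(1-b)\}\) satisfies \(\alpha e<3/4\).

Consider the dyadic intervals \(I\) of length \(\ell\) that are not adjacent to zero. Group them by their distance from zero. H\"older's inequality, Potter's bounds \citep[Theorem~1.5.6]{BGT1987} and \(\alpha b>1-b\) give
\[
\sum_I\PP(U_i\in I)^b\le C\sum_{l\ge0}2^{l(1-b)}V(2^l\ell)^b\le CV(\ell)^b .
\]
By independence, the same bound holds for the sum over the dyadic cubes of side \(\ell\) in \(\R^k\) that are not adjacent to the origin. The linear image of any cube of side \(\ell\) meets a bounded number of cubes of \(\cQ_\ell\), and \(s\mapsto s^b\) is subadditive. Hence \(\sum'_Q\mu^\sigma(Q)^b\le CV(\ell)^b\), where the prime omits a bounded number of cubes of \(\cQ_\ell\). Since \((1/2-e)+e/b=1\), H\"older's inequality and Potter's bounds yield
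\[
\begin{aligned}
S_\ell&\le Ct^{1/2}+Ct^{1/2-e}V(\ell)^e\\
&\le C\{t+V(R)\}^{1/2}\{V(\ell)/V(R)\}^e\le C\{t+V(R)\}^{1/2}(R/\ell)^{3/4}.
\end{aligned}
\]
Inserting this in \eqref{eq:dyadic} proves (c).
\end{proof}

\section{Main limit results under regular variation}\label{sec:main}
From now on \(m,n\to\infty\) with \(m/(m+n)\to\lambda\in(0,1)\). We write \(u=1-\lambda\) and \(v=\lambda\), so that \(N/m\to u\) and \(N/n\to v\). The tail assumption is multivariate regular variation on a common scale.

\medskip
\noindent\textbf{Assumption \((\mathrm{RV}_\alpha)\).} The function \(V(t)=\mu(B_t^c)+\nu(B_t^c)\) is regularly varying with index \(-\alpha\). There are measures \(\Lambda_\mu,\Lambda_\nu\) on \(\R^d\setminus\{0\}\) such that, as \(t\to\infty\),
\[
\mu(t\,\cdot)/V(t)\to\Lambda_\mu,\qquad \nu(t\,\cdot)/V(t)\to\Lambda_\nu
\]
weakly on \(B_r^c\) for every \(r>0\).
\medskip

The tail measures \(\Lambda_\mu,\Lambda_\nu\) are homogeneous of degree \(-\alpha\), and so charge no centered sphere. One of them may vanish. Let \(a=a_N=\inf\{t:NV(t)\le1\}\). Then \(NV(a_N)\to1\), and \(a_N\) is regularly varying with index \(1/\alpha\). Put \(\kappa=\alpha/p\).

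Take independent Poisson processes with intensities \(\Lambda_\mu/u\) and \(\Lambda_\nu/v\). Let \(\Xi_\mu\) put mass \(u\) at each point of the first, and let \(\Xi_\nu\) put mass \(v\) at each point of the second. Define
\[
\cM_r=F_0(\Xi_\mu|_{B_r^c},\Xi_\nu|_{B_r^c}),\qquad
\overline{\cM}_r=F_0(\Lambda_\mu|_{B_r^c},\Lambda_\nu|_{B_r^c}).
\]

\begin{theorem}[Generalized central limit theorem]\label{thm:main}
Let \(d\ge1\) and \(p\ge1\), and assume \((\mathrm{RV}_\alpha)\) with \(p<\alpha<2p\). Let \(\sigma\ge0\) be fixed, or vary with \((m,n)\) in a bounded set. Then
\[
\cZ=\lim_{r\downarrow0}(\cM_r-\E\cM_r)
\]
exists in \(L_1\), and
\[
\frac N{a_N^p}(\hT-\E\hT)\Rightarrow\cZ .
\]
The convergence is joint with that of the point processes \(\{X_i/a_N\}\) and \(\{Y_j/a_N\}\) away from the origin.
\end{theorem}

\begin{proof}
Let \(\xi=N\mu_m^\sigma(a\,\cdot)\) and \(\eta=N\nu_n^\sigma(a\,\cdot)\), with means \(\bar\xi,\bar\eta\). Then \(F(\xi,\eta)=Na^{-p}\hT\). This pair has the form considered in Lemma~\ref{lem:replace}, with independent \(K_i\) and weights \(N/m\) and \(N/n\). In this proof we omit the argument \((\xi,\eta)\).

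We have \((\mu^\sigma+\nu^\sigma)(B_t^c)\le CV(t)\) for \(t\ge1\), uniformly in bounded \(\sigma\). As \(p<\alpha<2p\), Karamata's theorem \citep{BGT1987} gives, for every \(t>0\),
\begin{equation}\label{eq:karamata}
\limsup_{m,n}\int\min\{|x|^{2p},t^p|x|^p\}\,d(\bar\xi+\bar\eta)\le Ct^{2p-\alpha}.
\end{equation}
For fixed \(r>0\), the variable \((\xi+\eta)(B_r^c)\) therefore has bounded mean. Its variance is at most its mean, so it is bounded in \(L_2\). In particular, \((\xi,\eta)\) is \(r\)-anchored except with probability \(O(N^{-2})\).

\emph{Step 1: the small observations.} Fix \(0<r<M<\infty\), and put \(W=F^{0,M}\), \(W'=F^{r,M}\), \(D=W-W'\) and \(\delta=8p(2M)^{p-1}r\). A subscript \(i\) indicates that the \(i\)th observation has been replaced by an independent copy. If the pair is \(r\)-anchored before and after this replacement, Lemma~\ref{lem:collapse} gives \(|D-D_i|\le u_i\delta\), and hence
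\[
|D-D_i|\le\min\{|W-W_i|,u_i\delta\}+\min\{|W'-W_i'|,u_i\delta\}.
\]
Otherwise \(|D-D_i|\le2u_i(2M)^p\). As \(\sum_iu_i^2\le2N\), these exceptional events contribute \(O(N^{-1})\) to the Efron--Stein bound \(\Var D\le\frac12\sum_i\E(D-D_i)^2\). The differences \(W_i-W\) and \(W_i'-W'\) are symmetric random variables, so we may pass to their positive parts at the price of a factor two. Lemma~\ref{lem:replace} and \eqref{eq:karamata} now give
\begin{equation}\label{eq:varD}
\limsup_{m,n}\Var(F^{0,M}-F^{r,M})\le C(M^{p-1}r)^{2-\kappa}.
\end{equation}
By \eqref{eq:trunc} and \eqref{eq:karamata}, removing the truncation at \(M\) costs at most \(CM^{p-\alpha}+o(1)\) in \(L_1\). Letting \(r\downarrow0\) and then \(M\to\infty\), we obtain
\begin{equation}\label{eq:approx}
\lim_{r\downarrow0}\limsup_{m,n}\E|\cen F-\cen{F^{r,\infty}}|=0 .
\end{equation}

\emph{Step 2: the large observations.} The point processes \(\{X_i/a\}\) and \(\{Y_j/a\}\) converge in law to the two Poisson processes, weakly on every \(B_r^c\) \citep[Chapter~6]{Resnick2007}. Smoothing does not alter the limit. Indeed, if \(f\) is bounded, Lipschitz and zero on \(B_r\), and if \(\eps<r/2\), then
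\[
|f(x+z)-f(x)|\le C\eps\ind\{|x|>r/2\}+C\ind\{|z|>\eps\},
\]
while \(N\PP(\sigma|G|>\eps a)\to0\). So \((\xi,\eta)\Rightarrow(\Xi_\mu,\Xi_\nu)\) in the same sense.

The functional \(F_0\) is weakly continuous on finite measures carried by \(B_M\), and is bounded by \(M^p\) times their total mass. By \eqref{eq:reservoir}, \(F^{r,M}\) converges in law to the corresponding Poisson functional, and it is bounded in \(L_2\). Using \eqref{eq:trunc} again, we conclude that
\begin{equation}\label{eq:fixedr}
F^{r,\infty}\Rightarrow\cM_r,\qquad \E F^{r,\infty}\to\E\cM_r,\qquad F^{r,\infty}(\bar\xi,\bar\eta)\to\overline{\cM}_r .
\end{equation}
The first convergence is joint in finitely many \(r\) and with the point processes.

\emph{Step 3.} By Fatou's lemma,
\[
\E|\cen{\cM_r}-\cen{\cM_{r'}}|\le\liminf_{m,n}\E|\cen{F^{r,\infty}}-\cen{F^{r',\infty}}|.
\]
The right-hand side tends to zero as \(r,r'\downarrow0\), by \eqref{eq:approx}. So \(\cZ\) exists, and \eqref{eq:approx} and \eqref{eq:fixedr} give the asserted convergence.
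\end{proof}

Let \(\cS\) be the compensated Poisson integral
\[
\cS=\lim_{r\downarrow0}\Bigl\langle\int_{B_r^c}|x|^p\,d(\Xi_\mu+\Xi_\nu)\Bigr\rangle .
\]
It is a centered \(\kappa\)-stable variable with no negative jumps, and it would be the limit if every extreme observation were matched to the bulk of the other sample. Its L\'evy measure gives mass \(c_0t^{-\kappa}\) to \((t,\infty)\), where \(c_0=u^{\kappa-1}\Lambda_\mu(B_1^c)+v^{\kappa-1}\Lambda_\nu(B_1^c)\). Let \(\varrho_1>\varrho_2>\cdots\) be the norms of the points of the two Poisson processes taken together.

\begin{proposition}[The limit law]\label{prop:law}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Conditionally on \((\varrho_k)_{k\ge2}\), the law of \(\cZ\) has no atoms.
\item As \(t\to\infty\), \(t^\kappa\PP(\cZ>t)\to c_0\) and \(t^\kappa\PP(\cZ<-t)\to0\).
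\item If \(x_0\cdot y_0>0\) for some \(x_0\in\operatorname{supp}\Lambda_\mu\) and \(y_0\in\operatorname{supp}\Lambda_\nu\), then \(\cZ\) is not stable. If there are no such points and \(p\ge2\), then \(\cZ=\cS\).
\end{enumerate}
\end{proposition}

\begin{proof}
We realize all limits in \(r\) as almost sure limits along one fixed sequence.

(i) Condition on the whole configuration except \(\varrho_1\), including the direction \(e\) of the farthest point and the process to which it belongs. By homogeneity, \(\varrho_1\) has a conditional density on \((\varrho_2,\infty)\). Moving this point inward from \(s'e\) to \(se\), where \(\varrho_2<s<s'\), and keeping its partners, lowers \(\cM_r\) by at least
\[
\min\{u,v\}\min_{|y|\le\varrho_2}\bigl(|s'e-y|^p-|se-y|^p\bigr)>0
\]
for all \(r<\varrho_2\). So \(\cZ\) is strictly increasing in \(\varrho_1\) on a set of full conditional measure.

(ii) Let \(H_r\) be the maximum in \eqref{eq:gain} for the points outside \(B_r\). It cannot decrease when points are added, and \(H:=\cS-\cZ=\lim_r\cen{H_r}\). A superscript \(\circ\) denotes the same objects built from the points in \(B_1\) only. The proof of Theorem~\ref{thm:main} with \(M=1\) shows that \(\cZ^\circ\) exists and is the limit in law of \(\cen W\), where \(W=F^{0,1}(\xi,\eta)\).

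We first check that \(\cZ^\circ\in L_4\). By Lemma~\ref{lem:replace} with \(\delta=\infty\), the sum \(\mathcal V=\sum_i(W_i-W)_+^2\) is bounded in \(L_2\), and \(|W_i-W|\le2^p\). The Efron--Stein inequality and symmetry give \(\Var W\le C\) and
\[
\Var(\cen W^2)\le\sum_i\E\bigl[(W_i-W)_+^2(\cen W+\cen{W_i})^2\bigr]\le C\,\E[\mathcal V(1+\cen W^2)].
\]
Thus \(\E\cen W^4\le C+C(\E\cen W^4)^{1/2}\), so these fourth moments are bounded and \(\cZ^\circ\in L_4\). Since \(\cS^\circ\) has bounded jumps, \(H^\circ\in L_4\) as well.

For \(|y|\le|x|\) we have
\begin{equation}\label{eq:gbound}
g(x,y)\le(p+1)|x|^{p-1}|y|\le(p+1)|x|^{p-1/2}\max\{1,|y|\}^{p-1/2}.
\end{equation}
Let \(\mathsf n\) be the number of points outside \(B_1\). The matched mass that involves one of them is at most \(\mathsf n\), so
\[
0\le H_r-H_r^\circ\le\Gamma:=(p+1)\,\mathsf n\prod_{k\le\mathsf n}\varrho_k^{p-1/2}.
\]
The number \(\mathsf n\) is Poisson. Given \(\mathsf n\), the unordered norms are independent Pareto variables of index \(\alpha>\kappa(p-1/2)\). Hence \(\Gamma\in L_\kappa\). In the limit,
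\begin{equation}\label{eq:Hbounds}
H^\circ-\E\Gamma\le H\le H^\circ+\Gamma .
\end{equation}
Therefore \(\PP(|H|>t)=o(t^{-\kappa})\), and \(\cZ\) has the same tail asymptotics as \(\cS\).

(iii) If \(p\ge2\) and \(x\cdot y\le0\), then \(g(x,y)\le0\). This proves the second claim. For the first, suppose that \(\cZ\) is stable. A centered stable law of index \(\kappa\) is determined by its two tail constants, so \(\cZ\) has the law of \(\cS\). Since \((\cS-t)_+\ge(\cZ-t)_++H\ind\{\cZ>t\}\), it follows that \(\E[H\mid\cZ>t]\le0\) for every \(t\). We show that this fails for large \(t\).

Call a point \(x\) large if its mass times \(|x|^p\) exceeds \(t\), and let \(A_t\) be the event that exactly one point is large. Then \(\PP(A_t)\sim c_0t^{-\kappa}\sim\PP(\cZ>t)\). Up to an error that vanishes in total variation, the configuration given \(A_t\) is an unconditioned configuration plus one independent large point. The law of the direction and type of that point does not depend on \(t\). Together with the tail bound on \(H\), this gives \(\PP(\cZ>t\mid A_t)\to1\). So the laws conditioned on \(A_t\) and on \(\{\cZ>t\}\) are asymptotically equal in total variation.

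The supports of the tail measures are cones, so we may take \(|y_0|=p+3\). Choose a ball \(O\) of radius less than one around \(y_0\), and an open cone \(O'\) around \(x_0\), such that \(x\cdot y\ge c|x|\) on \(O'\times O\). Let \(A\) be the following event: the only point of the unconditioned configuration outside \(B_1\) is a \(\nu\)-point \(y\in O\), and the added point is a \(\mu\)-point \(x\in O'\). Its probability is positive and does not depend on \(t\). On \(A\), for large \(t\), we have \(|x-y|\le|x|\) and so \(g(x,y)\ge|y|^p\). By \eqref{eq:gbound}, the earlier partners of \(y\) gain at most \((p+1)|y|^{p-1}\) per unit mass. Matching mass \(c_1=\min\{u,v\}\) of \(y\) to \(x\) therefore raises \(H\) by at least \(c_1\). Off \(A\), the added point does not lower \(H\). If \(\chi_K\) denotes clipping to \([-K,K]\), we obtain
\[
\liminf_{t\to\infty}\E[\chi_K(H)\mid\cZ>t]\ge\E\chi_K(H+c_1\ind_A)\longrightarrow c_1\PP(A)>0\qquad(K\to\infty).
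\]

It remains to remove the clipping from below. Put \(H^*=|H^\circ|+\E\Gamma\) and \(J=\int_{B_1^c}|x|^p\,d(\Xi_\mu+\Xi_\nu)\). By \eqref{eq:Hbounds}, \(H\ge-H^*\) and \(\cZ\le\cZ^\circ+J+C\). As \(H^*\) is independent of \(J\), for large \(t\),
\[
\E[H^*;H^*>K,\ \cZ>t]\le\E[H^*;H^*>K]\,\PP(J>t/2)+\E[H^*;\cZ^\circ>t/3].
\]
Here \(\PP(J>t/2)=O(t^{-\kappa})\), and the last term is \(O(t^{-3})\) by the fourth-moment bounds. Dividing by \(\PP(\cZ>t)\) and letting \(t\to\infty\) and then \(K\to\infty\), we find \(\liminf_t\E[H\mid\cZ>t]>0\). This is a contradiction.
\end{proof}

We now replace the mean by the population cost. This is the only point at which the dimension and the bandwidth matter.

\begin{theorem}[Centering at the population cost]\label{thm:population}
In addition to the assumptions of Theorem~\ref{thm:main}, suppose that one of the following holds:
\begin{enumerate}[label=(\alph*)]
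\item \(\alpha(d-\bar p)<pd\);
\item \(\sigma>0\) is fixed, and \(\mu\) and \(\nu\) are factor laws.
\end{enumerate}
Then \(\beta=\lim_{r\downarrow0}(\E\cM_r-\overline{\cM}_r)\) exists in \([0,\infty)\), and
\[
\frac N{a_N^p}(\hT-T)\Rightarrow\cZ+\beta=\lim_{r\downarrow0}(\cM_r-\overline{\cM}_r).
\]
\end{theorem}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}. For \(s\in(0,1)\), let \(\mathcal G_s\) be the sigma-field generated by the variables \(X_i\ind\{|X_i|>sa\}\) and \(Y_j\ind\{|Y_j|>sa\}\). Let \(\widetilde\mu,\widetilde\nu,\widetilde\xi,\widetilde\eta\) be the conditional means of \(\mu_m^\sigma,\nu_n^\sigma,\xi,\eta\) given \(\mathcal G_s\).

\emph{Step 1.} We claim that, for each fixed \(r\ge0\),
\begin{equation}\label{eq:inner}
0\le\E F^{r,\infty}(\xi,\eta)-\E F^{r,\infty}(\widetilde\xi,\widetilde\eta)\le\omega(s)+o(1),
\end{equation}
where \(\omega\) does not depend on \(r\), and \(\omega(s)\to0\) as \(s\downarrow0\). The first inequality is Jensen's.

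For the second we return to the original units. Choose \(\rho\) with \((\mu^\sigma+\nu^\sigma)(B_\rho^c)\le1/2\). By Hoeffding's inequality, \((\mu_m^\sigma,\nu_n^\sigma)\) is \(\rho\)-anchored except with probability \(Ce^{-cN}\). This event is negligible, because the empirical \(p\)th moments are bounded in \(L_b\) for \(1<b<\kappa\). Fix the data in \(\mathcal G_s\), and put \(\Theta=\Theta_{ra,\infty}\). Apply Lemma~\ref{lem:shell} to the image of \((\mu_m^\sigma,\nu_n^\sigma)\) under \(\Theta\), with the image of \((\widetilde\mu,\widetilde\nu)\) as reference pair.

We treat the \(\mu\)-terms; the \(\nu\)-terms are identical. Conditionally, the observations in \(B_{sa}\) are i.i.d.\ with law \(\mu(\cdot\mid B_{sa})\). So \(\mu_m^\sigma-\widetilde\mu=\zeta-\bar\zeta\), with \(\zeta\) as in Lemma~\ref{lem:maximal}, \(\bar\zeta\le\widetilde\mu\), and \(\bar\zeta\le2\mu^\sigma\) for large \(N\). We have to sum the expectations of
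\[
e_j=\E\Bigl[\sup_{f\in\cF_{R_j}}\bigl|(\zeta-\bar\zeta)\{(w_jf)\circ\Theta\}\bigr|\Bigm|\mathcal G_s\Bigr].
\]
By \eqref{eq:shellmass}, \(\bar\zeta(w_j\circ\Theta)\le t_j\), where \(t_0=1\) and \(t_j=(\widetilde\mu+\widetilde\nu)(B_{R_{j-1}}^c)\). Note that \(\E t_j\le CV(R_j)\). The two bounds below involve only \(t_j\), so the reference plan need not be chosen measurably.

In case (a), choose \(\theta\) as in Lemma~\ref{lem:maximal}(a) with \(\alpha\theta<p\). In case (b), take \(\theta=1/2\), so that again \(\alpha\theta<p\). Write
\[
(w_jf)\circ\Theta=w_j\ind_{B_{ra}^c}f+f(0)\,w_j(0)\ind_{B_{ra}} .
\]
Lemma~\ref{lem:maximal} applies to the first term. The second contributes at most \(CR_j^p\min\{t_j,(t_j/m)^{1/2}\}\). Hence
\begin{equation}\label{eq:smallshell}
e_j\le CR_j^pN^{\theta-1}\{t_j+V(R_j)\}^\theta .
\end{equation}
For a second bound, use the envelope \eqref{eq:envelope} and the fact that \(\bar\zeta\) is the Gaussian convolution of a measure on \(B_{sa}\). H\"older's inequality, applied to the Gaussian noise, gives for large \(N\)
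\begin{equation}\label{eq:largeshell}
e_j\le CR_j^{p-1}\int(|x|+\rho)\,w_j(\Theta x)\,\bar\zeta(dx)\le CR_j^{p-1}\bigl\{sa\,t_j+t_j^{1-1/(2\alpha)}\bigr\}.
\end{equation}

Let \(h=s^{1/(1+\alpha)}\). Use \eqref{eq:smallshell} when \(R_j\le ha\) and \eqref{eq:largeshell} otherwise, and take expectations. The summands are then regularly varying in \(R_j\), with positive index in the first range and negative index in the second. By Potter's bounds, the sum multiplied by \(N/a^p\) is at most
\[
Ch^p\{NV(ha)\}^\theta+Csh^{p-1}NV(ha)+Ch^{p-1}a^{-1}NV(ha)^{1-1/(2\alpha)} .
\]
The last term tends to zero, because \(N^{1/(2\alpha)}/a\to0\). So \eqref{eq:inner} holds with \(\omega(s)=C(h^{p-\alpha\theta}+h^p)\).

\emph{Step 2.} Put \(\beta_{m,n}^r=\E F^{r,\infty}(\xi,\eta)-F^{r,\infty}(\bar\xi,\bar\eta)\ge0\), so that \(\beta_{m,n}^0=Na^{-p}(\E\hT-T)\). Both \(\widetilde\mu\) and \(\mu^\sigma\) differ from \(\mu(\cdot\mid B_{sa})*\gamma_\sigma\) only through the mass outside \(B_{sa}\). Hence
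\[
\E\bigl(\|\widetilde\xi-\bar\xi\|+\|\widetilde\eta-\bar\eta\|\bigr)\le4NV(sa)\to4s^{-\alpha}.
\]
Fix \(0<r<M<\infty\). The pair \((\bar\xi,\bar\eta)\) is eventually \(r\)-anchored. So is \((\widetilde\xi,\widetilde\eta)\), except with probability \(O(N^{-2})\), and \(|F^{0,M}-F^{r,M}|\le N(2M)^p\) on all pairs of mass \(N\). Combining Lemma~\ref{lem:collapse} for these two pairs with \eqref{eq:trunc} and \eqref{eq:inner}, we get
\[
\limsup_{m,n}|\beta_{m,n}^0-\beta_{m,n}^r|\le\omega(s)+CM^{p-\alpha}+CM^{p-1}rs^{-\alpha}.
\]
Let \(r\downarrow0\), and then \(s\downarrow0\) and \(M\to\infty\). This shows that the left-hand side tends to zero with \(r\). By \eqref{eq:fixedr}, \(\beta_{m,n}^r\to\E\cM_r-\overline{\cM}_r\) for each \(r>0\). Therefore these limits converge to a finite \(\beta\) as \(r\downarrow0\), and \(\beta_{m,n}^0\to\beta\). Theorem~\ref{thm:main} completes the proof.
\end{proof}

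The theorem transfers to the distance. If \(\mu=\nu\), then \(N^{1/p}a_N^{-1}\hT^{1/p}\Rightarrow(\cZ+\beta)^{1/p}\). If \(\sigma\) is fixed and \(\mu\ne\nu\), the delta method gives \(Na_N^{-p}(\hT^{1/p}-T^{1/p})\Rightarrow(\cZ+\beta)/(pT^{1-1/p})\).

The boundary in condition (a) is the one at which the rate bounds of \citep{StaudtHundrieser2023} change regime. The next result shows that it cannot be relaxed, even to an equality, and that smoothing is needed in (b).

\begin{proposition}[Sharpness]\label{prop:sharp}
Let \(p<\alpha<2p\) and \(\alpha(d-\bar p)\ge pd\). For each fixed \(\sigma\ge0\) there are laws satisfying \((\mathrm{RV}_\alpha)\) for which \(Na_N^{-p}(\hT-T)\to\infty\) in probability. If the inequality is strict and \(\sigma=0\), both can be taken to be product measures.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that the normalized bias diverges. If \(p\le2\), take \(\nu=\mu\). If \(p>2\), let \(\nu\) be the law of \(2X_1+\sqrt3\,\sigma G\), so that \(\nu^\sigma\) is the image of \(\mu^\sigma\) under \(z\mapsto2z\). In the latter case \(T\le\mu^\sigma|z|^p\), and
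\[
|x-2z|^p+|x|^p\ge2(|z|^2+|x-z|^2)^{p/2}\ge2|z|^p+|z|^{p-2}|x-z|^2 .
\]
Jensen's inequality gives \(\E\hT\ge\E F(\mu_m^\sigma,\nu^\sigma)\). So in both cases
\begin{equation}\label{eq:lower}
\E\hT-T\ge\E\inf_\pi\int|z|^{p-\bar p}|x-z|^{\bar p}\,\pi(dx,dz),
\end{equation}
where \(\pi\) ranges over the couplings of \(\mu_m^\sigma\) and \(\mu^\sigma\). In the two examples below \(a^\alpha\asymp N\).

For the first claim, let \(\mu\) be the \(d\)-variate Student law with \(\alpha\) degrees of freedom. Both \(\mu\) and \(\mu^\sigma\) have densities of order \((1+|z|)^{-\alpha-d}\). Fix \(\eps\in(0,1)\). For \(\eps a\le|z|\le a\), put \(h(z)=c|z|(|z|^\alpha/m)^{1/d}\). If \(c\) is small, the ball of radius \(2h(z)\) around \(z\) contains no \(X_i\) with probability at least \(1/2\). Moreover \(h(z)\ge c_\eps a\), and the mass that \(\mu_m^\sigma\) puts farther than \(c_\eps a\) from the sample is \(o(1/N)\). Hence
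\[
\frac N{a^p}(\E\hT-T)\ge\frac N{2a^p}\int_{\eps a\le|z|\le a}|z|^{p-\bar p}h(z)^{\bar p}\,d\mu^\sigma-o(1)
\ge c\int_\eps^1t^{p-\alpha(d-\bar p)/d-1}\,dt-o(1).
\]
The constant does not depend on \(\eps\), and the integral diverges as \(\eps\downarrow0\).

For the second claim, let \(\mu\) have independent Student coordinates with \(\alpha\) degrees of freedom. Its density is bounded, so each \(z\) is at distance at least \(cm^{-1/d}\) from the sample with probability at least \(1/2\). By \eqref{eq:lower}, the bias is at least \(cN^{-\bar p/d}\). Under the strict inequality this is of larger order than \(N^{p/\alpha-1}\).
\end{proof}

\section{Inference on both sides of the variance threshold}\label{sec:inf}
In practice one does not know whether moments of order \(2p\) exist. We first prove the normal limit that applies above this order, and then give an interval that is valid on both sides.

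\subsection{Potential uniqueness and the normal regime}
For \(p>1\) the following lemma is known \citep{delBarrioGonzalezSanzLoubes2024}. For \(p=1\), the limit at alternatives is expressed in \citep{SadhuGoldfeldKato2021} as a supremum over optimal potentials, and \citep{YangZhang2026} expects non-normal limits in general. The lemma shows that there is only one potential.

\begin{lemma}\label{lem:unique}
Let \(p\ge1\) and \(\sigma>0\), and let \(\mu\ne\nu\) have finite \(p\)th moments. Let \(\bar\pi\) be an optimal plan for \((\mu^\sigma,\nu^\sigma)\). Feasible functions \((\phi,\psi)\) with \(\phi(x)+\psi(y)=|x-y|^p\) for \(\bar\pi\)-a.e.\ \((x,y)\) are unique Lebesgue-a.e., up to adding opposite constants.
\end{lemma}

\begin{proof}
Both marginals are equivalent to Lebesgue measure. Replacing \(\phi\) by \(\inf_y\{|\cdot-y|^p-\psi(y)\}\) changes it only on a null set. The new function is finite a.e., and is therefore locally Lipschitz on \(\R^d\). This is immediate for \(p=1\), and follows from \citep[Theorem~3.3]{GangboMcCann1996} for \(p>1\). It suffices to show that \(\bar\pi\) determines \(\nabla\phi\) a.e. For \(p>1\), the first-order condition gives \(\nabla\phi(x)=\nabla_x|x-y|^p\) for \(\bar\pi\)-a.e.\ \((x,y)\), as required.

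For \(p=1\), the function \(\phi\) is \(1\)-Lipschitz and \(\psi\le-\phi\). So \(\phi(x)-\phi(y)=|x-y|\) holds \(\bar\pi\)-a.e., and
\[
\nabla\phi(x)=\nabla\phi(y)=\frac{x-y}{|x-y|}
\]
for \(\bar\pi\)-a.e.\ \((x,y)\) off the diagonal. The two marginals of the off-diagonal part of \(\bar\pi\) have difference \(\mu^\sigma-\nu^\sigma\), so their sum dominates \(|\mu^\sigma-\nu^\sigma|\). The density of \(\mu^\sigma-\nu^\sigma\) is real analytic. It is not identically zero, because Gaussian convolution is injective. Its zero set is therefore Lebesgue null, and \(\nabla\phi\) is determined a.e.
\end{proof}

Let \((\phi_\sigma,\psi_\sigma)\) be potentials for \((\mu^\sigma,\nu^\sigma)\), and put
\[
\tau^2=u\Var_\mu(\phi_\sigma*\gamma_\sigma)+v\Var_\nu(\psi_\sigma*\gamma_\sigma).
\]

\begin{theorem}[Normal limit]\label{thm:normal}
Let \(p\ge1\), let \(\sigma>0\) be fixed, and let \(\mu\ne\nu\) have finite moments of order \(q\). Suppose either that both are factor laws and \(q>2p\), or that \(q>d+2p\). Then \(\tau^2<\infty\), and \(\sqrt N(\hT-T)\) converges in law to a centered normal variable with variance \(\tau^2\).
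\end{theorem}

The case \(p>1\), \(q>d+2p\) is the statement of the central limit theorem of \citep{YangZhang2026}.

\begin{proof}
Choose \(\rho\) as in the proof of Theorem~\ref{thm:population}, and use \((\mu^\sigma,\nu^\sigma)\) as reference pair. Feasibility gives \(\phi_\sigma,\psi_\sigma\le C(1+|\cdot|^p)\), while \(\phi_\sigma(x)+\psi_\sigma(y)\ge0\) holds \(\bar\pi\)-a.e. Hence both potentials are square integrable, and \(\tau^2<\infty\). Also \(|\phi_\sigma|\le CR_j^p\) a.e.\ on \(\{w_j>0\}\), and similarly for \(\psi_\sigma\). By feasibility,
\[
\mathcal R=\hT-T-(\mu_m^\sigma-\mu^\sigma)\phi_\sigma-(\nu_n^\sigma-\nu^\sigma)\psi_\sigma\ge0 .
\]
By the classical central limit theorem, it suffices to show that \(\mathcal R=o_{\PP}(N^{-1/2})\).

We work on the event that the empirical pair is \(\rho\)-anchored, and take \(\phi,\psi,\phi_j,\psi_j,\Delta_j\) from Lemma~\ref{lem:shell}. Apply Lemma~\ref{lem:maximal}(c) with \(V(s)=s^{-q}\), or Lemma~\ref{lem:maximal}(b). For some \(\eps>0\), this gives
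\begin{equation}\label{eq:summable}
\E\sup_{f\in\cF_{R_j}}|(\mu_m^\sigma-\mu^\sigma)(w_jf)|\le CN^{-1/2}R_j^{-\eps},
\end{equation}
and likewise for \(\nu\). A variance bound gives the same estimate for the single functions \(f=\phi_\sigma\) and \(f=1\). Since \(\mathcal R\ge0\), Lemma~\ref{lem:shell} implies that \(\sum_j\Delta_j\to0\) in probability.

Define a bounded random constant \(k\) by \(\mu^\sigma\{w_0(\phi_0-\phi_\sigma-k)\}=0\), where \(\phi_0\) is the function for the shell \(j=0\). We claim that, for each \(j\),
\begin{equation}\label{eq:stability}
\|w_j(\phi_j-\phi_\sigma-k)\|_{L_2(dx)}+\|w_j'(\psi_j-\psi_\sigma+k)\|_{L_2(dx)}\to_{\PP}0 .
\end{equation}
By the subsequence principle, we may argue on a realization along which \(\sum_j\Delta_j\to0\) and the smoothed empirical measures converge in total variation. By the Arzel\`a--Ascoli theorem, every subsequence has a further one along which \(k\) converges and all \(\phi_j,\psi_j\) converge uniformly. The first term of \(\Delta_j\) shows that \(\mu^\sigma[w_j\min\{\phi_j-\phi,1\}]\to0\). After one more extraction, \(\phi\) therefore converges a.e., and on \(\{w_j>0\}\) its limit is that of \(\phi_j\). The same holds for \(\psi\). Set the two limits equal to \(-\infty\) on the exceptional null sets. They are then feasible, and the third term of \(\Delta_j\) shows that the constraint is an equality \(\bar\pi\)-a.e. By Lemma~\ref{lem:unique} and the definition of \(k\), they equal \(\phi_\sigma+\lim k\) and \(\psi_\sigma-\lim k\) a.e. This proves \eqref{eq:stability}.

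Finally, the weights sum to one, so Lemma~\ref{lem:shell} gives
\[
\mathcal R\le\sum_j\bigl[(\mu_m^\sigma-\mu^\sigma)\{w_j(\phi_j-\phi_\sigma-k)\}+(\nu_n^\sigma-\nu^\sigma)\{w_j'(\psi_j-\psi_\sigma+k)\}\bigr].
\]
The densities of \(\mu_m^\sigma-\mu^\sigma\) and \(\nu_n^\sigma-\nu^\sigma\) are \(O_{\PP}(N^{-1/2})\) in \(L_2(dx)\). By \eqref{eq:stability}, each summand is \(o_{\PP}(N^{-1/2})\). By \eqref{eq:summable}, the terms with \(j>J\) are bounded by a variable of mean at most \(CN^{-1/2}R_J^{-\eps}\). Letting \(J\to\infty\) completes the proof.
\end{proof}

\subsection{A confidence interval}
We adapt the self-normalized subsampling of Romano and Wolf \citep{RomanoWolf1999} for heavy-tailed means. Let \(\mathsf R_1\ge\cdots\ge\mathsf R_{m+n}\) be the norms of the pooled observations, and set
\[
\widehat s=\frac1N\Bigl(1+\sum_{k\ge2}\mathsf R_k^{2p}\Bigr)^{1/2}.
\]
The largest norm is left out so that Proposition~\ref{prop:law}(i) applies. Choose \(K\to\infty\) with \(K/N\to0\), and form \(K\) disjoint blocks, each with \(\lfloor m/K\rfloor\) of the \(X_i\) and \(\lfloor n/K\rfloor\) of the \(Y_j\). Let \(\hT^{(k)}\) and \(\widehat s^{(k)}\) be the two statistics computed on block \(k\). Let \(\widehat q_t\) be the empirical \(t\)-quantile of
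\[
(\hT^{(k)}-\hT)/\widehat s^{(k)},\qquad k=1,\ldots,K .
\]

\begin{theorem}[Exact asymptotic coverage]\label{thm:ci}
Let \(\sigma\) be fixed. Suppose that the assumptions of Theorem~\ref{thm:population} hold, or that those of Theorem~\ref{thm:normal} hold with \(\tau^2>0\). Then, for each \(\vartheta\in(0,1)\),
\[
\PP\bigl(\hT-\widehat q_{1-\vartheta/2}\,\widehat s\ \le\ T\ \le\ \hT-\widehat q_{\vartheta/2}\,\widehat s\bigr)\to1-\vartheta .
\]
The length of the interval is \(O_{\PP}(a_N^p/N)\) in the first case and \(O_{\PP}(N^{-1/2})\) in the second.
\end{theorem}

\begin{proof}
Let \(b_N\) denote the rate in each case. In the first case, the observations of norm at most \(ra\) contribute at most \(Cr^{2p-\alpha}+o(1)\) to the mean of \(a^{-2p}\sum_k\mathsf R_k^{2p}\). The joint convergence in Theorem~\ref{thm:main} and the convergence of the bias therefore give
\[
b_N^{-1}(\hT-T,\ \widehat s)\Rightarrow\Bigl(\cZ+\beta,\ \Bigl(\sum_{k\ge2}\varrho_k^{2p}\Bigr)^{1/2}\Bigr).
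\]
The second coordinate is positive and finite, and the ratio has no atoms by Proposition~\ref{prop:law}(i). In the second case, the law of large numbers shows that \(\widehat s/b_N\) tends to a positive constant. So in both cases \((\hT-T)/\widehat s\) converges to a law with a continuous distribution function \(\Psi\).

The variables \((\hT^{(k)}-T)/\widehat s^{(k)}\) are i.i.d.\ in \(k\), and their law converges to the same limit. The rate \(b_N\) is regularly varying with negative index, so \(b_N/b_{N/K}\to0\) and \((\hT-T)/\widehat s^{(1)}\to_{\PP}0\). Replacing \(T\) by \(\hT\) thus moves only a vanishing proportion of the block statistics by more than any fixed amount. Their empirical distribution function converges uniformly to \(\Psi\) in probability, and so \(\Psi(\widehat q_t)\to_{\PP}t\) for \(t\in(0,1)\). Both claims follow.
\end{proof}

In particular, suppose that \(\sigma>0\) and that \(\mu\ne\nu\) are factor laws satisfying \((\mathrm{RV}_\alpha)\). Then the same interval is asymptotically exact in every dimension and for every \(\alpha>p\) other than \(2p\), provided \(\tau^2>0\) when \(\alpha>2p\).

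\section{Extensions and limitations}\label{sec:ext}
The proof of Theorem~\ref{thm:main} uses neither convexity of the cost function nor smoothness of the kernel.

\begin{proposition}[Other costs and kernels]\label{prop:general}
Theorem~\ref{thm:main} remains true if \(|x-y|^p\) is replaced, in the definitions of \(\hT\) and \(F\), by any continuous \(c\ge0\) with \(c(tx,ty)=t^pc(x,y)\) for \(t>0\). It also remains true if \(\gamma_\sigma\) is replaced by any fixed probability law \(\gamma\) with \(\gamma(B_t^c)=o(V(t))\). The same conclusions hold in the one-sample problem, with \(\nu_n=\nu\), \(N=m\), \(u=1\) and \(\Xi_\nu=\Lambda_\nu\).
\end{proposition}

\begin{proof}
Homogeneity gives \(c(x,y)\le C(|x|^p+|y|^p)\), which is all that \eqref{eq:trunc} and Lemma~\ref{lem:replace} require. In Lemma~\ref{lem:collapse}, replace \(Lr\) by the modulus of continuity of \(c\) on \(B_M\times B_M\) at \(r\). The right-hand side of \eqref{eq:varD} still tends to zero with \(r\). The kernel enters only through the tail bound preceding \eqref{eq:karamata} and through \(N\gamma(B_{\eps a}^c)\to0\), and both hold. In the one-sample problem, apply Lemma~\ref{lem:replace} with \(m\) deterministic summands on the second side. The rest of the proof is unchanged.
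\end{proof}

The next remark concerns samples of very different sizes. It also explains why Lemma~\ref{lem:shell} is needed in place of a global envelope for the potentials.

\begin{remark}[The two tails interact]\label{rem:unequal}
Let \(d=1\) and \(p=2\). The monotone map from a normal law to a Student law with three degrees of freedom grows faster than any polynomial, and so does its potential. The polynomial envelope in \citep[Lemma~2.2]{YangZhang2026} therefore does not hold in general.

This affects the rate in \citep[Theorem~3.1]{YangZhang2026}, where each sample contributes a term that depends only on its own moments. Let \(\mu\) and \(\nu\) be Pareto laws on \([1,\infty)\) with indices \(6\) and \(5/2\), and fix \(\sigma>0\). If \(n\) grows fast enough, that theorem would give an error of \(O_{\PP}(m^{-1/2})\), and \(\nu_n\) may be replaced by \(\nu\). Put \(b=m^{1/6}\). With probability bounded below, one observation \(x\) lies in \([2b,3b]\) and all others lie below \(b\). The monotone plan then sends the right half of the Gaussian bump at \(x\) into the top \(1/m\) of \(\nu^\sigma\). As \(\nu^\sigma\) has a Gaussian left tail, the mean destination \(\bar y\) of the bump is at least \(cm^{2/5}\). Shifting the bump to \(x'\in(x,3b]\) and keeping its destinations changes the cost by
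\[
m^{-1}(x'-x)(x'+x-2\bar y)\le-c(x'-x)m^{-3/5}.
\]
The conditional density of \(x\) is at most \(C/b\). Hence the error exceeds \(cbm^{-3/5}=cm^{-13/30}\) with probability bounded below, and is not \(O_{\PP}(m^{-1/2})\).
\end{remark}

Several cases are not covered. We do not treat the boundary index \(\alpha=2p\), or the null when \(\alpha>2p\). For general laws with \(p<\alpha<2p\) and \(\alpha(d-\bar p)\ge pd\), Theorem~\ref{thm:main} describes the fluctuations, but Proposition~\ref{prop:sharp} shows that inference at that scale would need a bias correction. For general laws we have not tried to optimize the condition \(q>d+2p\) in Theorem~\ref{thm:normal}. The coverage in Theorem~\ref{thm:ci} holds for each fixed pair of laws and is not claimed to be uniform.

\section{Conclusion}
For regularly varying laws with index between \(p\) and \(2p\), the fluctuations of the empirical \(p\)-Wasserstein cost are those of an optimal matching between the extremes of the two samples. This holds in every dimension, with or without smoothing. When the tails point in overlapping directions, the matching remains visible in the limit, which is then not stable.

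The dimension and the bandwidth enter through the bias. For arbitrary regularly varying laws in this range, centering at the population cost is guaranteed exactly when \(\alpha(d-\bar p)<pd\). For factor laws, fixed Gaussian smoothing removes this restriction and makes the moment condition of the normal regime independent of the dimension. One subsampling interval serves in both regimes.

\section*{Data availability statement}
This work is theoretical and uses no data.

\end{document}
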